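\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CM}{\mathfrak{C}_M}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof that a solution to Newton's problem\\ is determined by its singular set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the minimizers of $\int_\Om f(\nabla u)\,dx$ among convex functions $u:\Om\to[0,M]$ on a convex body $\Om\subset\R^d$. For $d=2$ and $f\in C^2$ subject to a nondegeneracy condition, Plakhov proved that every extreme point of the epigraph of a minimizer is a limit of singular points. We give a short elementary proof, which works in any dimension and for any continuous $f$ that is not affine on a ball. Repeated stretching towards a point shows that every admissible function obtained by lowering a $C^1$ part of a minimizer is again a minimizer. Comparing a pyramid with a truncated pyramid then forces $f$ to be affine on a ball.
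\end{abstract}

\begin{quote}
{\small {\bf Key words and phrases:} Newton's problem, convexity constraint, extreme and singular points, nose stretching.}
\end{quote}

\section{Introduction}

{\bf 1.1.}\,
Which convex body of given length and width meets the least resistance in a cloud of non-interacting particles that bounce off it elastically? Newton \cite{N} answered this question for bodies of revolution. Buttazzo and Kawohl \cite{BK} posed it without symmetry. If the front surface of the body is the graph of $u$, one has to minimize
\begin{equation}\label{F}
F(u)=\int_\Om f(\nabla u(x))\,dx
\end{equation}
over the class $\CM$ of convex functions $u:\Om\to[0,M]$. Here $M>0$, and $\Om\subset\R^d$, $d\ge2$, is a convex body, that is, a compact convex set with interior points. Newton's model corresponds to $d=2$ and $f(\xi)=1/(1+|\xi|^2)$.

In this model a minimizer exists \cite{BFK}. Brock, Ferone and Kawohl \cite{BrFK} showed that its Hessian is degenerate wherever it is $C^2$. Computations \cite{LO,W} suggest that its graph consists of developable pieces spanned between singular curves. A recent survey is \cite{B}.

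No $C^2$ regularity is available a priori, so it is important to weaken this assumption. Plakhov introduced for this purpose the method of {\it nose stretching}. He proved in \cite{nose} that {\it some} minimizer has no extreme points in the $C^1$ part of its graph where the constraints are inactive. In \cite{P} he proved the corresponding statement for {\it every} minimizer; this is Theorem \ref{tP} below.

\medskip
{\bf 1.2.}\,
Our purpose is to prove that theorem in a simpler way. We start with the terminology.

A boundary point of a closed convex set $C$ is {\it singular} if at least two supporting hyperplanes pass through it. It is {\it exposed} if some supporting hyperplane meets $C$ in this point alone. We write $\sing C$ and $\ext C$ for the sets of singular and extreme points, and $\epi u=\{(x,z): x\in\Om,\ z\ge u(x)\}$.

Two conventions, both implicit in \cite{P}, are used throughout. First, the functions in $\CM$ are taken to be lower semicontinuous, so that their epigraphs are closed. This only fixes the values on $\partial\Om$, which do not affect $F$. Second, a {\it solution} is a minimizer of $F$ in $\CM$ for which the integral \eqref{F} converges. Convergence is automatic when $f$ is bounded below.

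\begin{theorem}[{Plakhov \cite[Theorem 3]{P}}]\label{tP}
Let $d=2$ and $f\in C^2(\R^2)$. Suppose that the points $\xi$ at which the smallest eigenvalue of $f''(\xi)$ vanishes form a closed nowhere dense set. Then every solution $u$ satisfies
\begin{equation}\label{incl}
\ext(\epi u)\subset\overline{\sing(\epi u)}.
\end{equation}
\end{theorem}

We prove the following statement.

\begin{theorem}\label{tmain}
Let $f:\R^d\to\R$ be continuous and not affine on any ball. Then every solution $u$ satisfies \eqref{incl}.
\end{theorem}

Theorem \ref{tP} is a special case, because $f''=0$ on any open ball where $f$ is affine. As in \cite{P}, it follows that a solution can be recovered from singular points.

\begin{corollary}
In the setting of Theorem \ref{tmain}, the set $C(u)=\epi u\cap\{z\le M\}$ is the closed convex hull of $\sing C(u)$.
\end{corollary}

\begin{proof}
An extreme point of $C(u)$ at height $M$ lies over $\partial\Om$. It has a horizontal and a vertical supporting hyperplane, so it is singular. Below this height $C(u)$ and $\epi u$ have the same extreme points and the same singular points. Hence $\ext C(u)\subset\overline{\sing C(u)}$. It remains to recall that a compact convex set is the convex hull of its extreme points.
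\end{proof}

Let $u,v\in\CM$. We call $v$ a {\it lowering} of $u$ if there are an open set $\UU\subset\inter\Om$ and a compact set $K\subset\UU$ such that
\begin{equation}\label{low}
u\in C^1(\UU),\qquad v\le u\ \text{ in }\Om,\qquad v=u\ \text{ in }\Om\setminus K.
\end{equation}
No smoothness is required of $v$. Theorem \ref{tmain} results from the next three statements, in which $f$ is an arbitrary continuous function.

\begin{theorem}\label{tlow}
Every lowering of a solution is a solution.
\end{theorem}

\begin{lemma}\label{lroom}
If $u\in\CM$ violates \eqref{incl}, then $u$ has a lowering $v\ne u$.
\end{lemma}

\begin{lemma}\label{laff}
Let $v\ne u$ be a lowering of $u$. If $F$ takes the same finite value at all $w\in\CM$ with $v\le w\le u$, then $f$ is affine on some ball.
\end{lemma}

Section \ref{s2} contains the proof of Theorem \ref{tlow}, and Section \ref{s3} those of the two lemmas.

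\begin{proof}[Proof of Theorem \ref{tmain}]
Suppose that a solution $u$ violates \eqref{incl}, and take $v$ from Lemma \ref{lroom}. Every $w\in\CM$ between $v$ and $u$ is a lowering of $u$, so $F(w)=F(u)$ by Theorem \ref{tlow}. By Lemma \ref{laff}, $f$ is affine on a ball, contrary to the hypothesis.
\end{proof}

\begin{remark}
The hypothesis on $f$ cannot be omitted. If $f\ge0$ vanishes near the origin, then $\ve|x|^2$ is a solution for small $\ve>0$ and violates \eqref{incl}; see \cite[Remark 2]{P}.
\end{remark}

\begin{remark}
The only variation used in Section \ref{s2} is Plakhov's stretching towards a single point. That it turns solutions into solutions was discovered, for $d=2$, in \cite[Lemma 5]{nose}; we prove this afresh by a short computation along rays. In \cite{nose} the stretching is used to attach pairwise disjoint noses. To decrease $F$ strictly, \cite{P} stretches towards a segment instead. This requires a decomposition of the surface into seven parts, a second variation, and a long asymptotic analysis of the intersection of three convex sets.

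The new idea here is to let one-point noses grow on top of one another. A nose stretched only halfway is still $C^1$, so it can be stretched again, and in the limit any lowering is reached. This replaces the whole analysis of the segment variation, and no cases according to the sign of $f''$ arise.

Three smaller ingredients also have precedents. The regularity of partly stretched bodies is noted, for another purpose, in the proof of \cite[Proposition 2]{P}. The envelope of supporting planes in Lemma \ref{lroom} is a version of a construction in \cite[Subsection 2.3]{P}. Truncation by a plane, which we use in Lemma \ref{laff}, is a familiar device; see \cite{LP} and \cite[Subsection 2.2]{P}. No result of these papers is used below.
\end{remark}

We rely on the following textbook facts, quoted from \cite{R}.
\begin{itemize}
\item[(C1)] A convex function on $\Om$ is locally Lipschitz and almost everywhere differentiable in $\inter\Om$. If it has only one subgradient at each point of an open set, it is $C^1$ in that set (Theorems 10.4, 25.1, 25.5).
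\item[(C2)] If convex functions $w_k$ converge pointwise to $v$ in $\inter\Om$, and $v$ and all $w_k$ are differentiable at $x\in\inter\Om$, then $\nabla w_k(x)\to\nabla v(x)$ (Theorem 24.5).
\item[(C3)] A lower semicontinuous convex function on $\Om$ is continuous on every segment in $\Om$ (Corollary 7.5.1).
\item[(C4)] Every extreme point of a closed convex set is a limit of exposed points (Straszewicz's theorem, Theorem 18.6).
\end{itemize}

\section{Proof of Theorem \ref{tlow}}\label{s2}

\subsection{Stretching towards one point}

\begin{lemma}\label{lnose}
Let $u$ be a solution, let $v\in\CM$, $\UU$ and $K$ satisfy \eqref{low}, and let $x^0\in\inter\Om$. Then there is a solution $\tilde u$, of class $C^1$ in $\UU$, such that
$$
v\le\tilde u\le u\qquad\text{and}\qquad \tilde u(x^0)=\tfrac12\big(u(x^0)+v(x^0)\big).
$$
\end{lemma}

The proof occupies this subsection. If $v(x^0)=u(x^0)$, take $\tilde u=u$. Otherwise move the origin of $\R^{d+1}$ to the point $(x^0,v(x^0))$, so that
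$$
x^0=0,\qquad v(0)=0<u(0).
$$
The bounds $0$ and $M$ are shifted accordingly. Note that a convex function $w\ge v$ that equals $u$ outside a compact subset of $\inter\Om$ is admissible, since a convex function does not exceed the supremum of its boundary values. For such $w$ the integral $F(w)$ converges, and $F(w)\ge F(u)$.

For a unit vector $\theta$, consider the slope
$$
\sigma_\theta(r)=\frac{u(r\theta)}{r},\qquad r>0,\quad r\theta\in\Om.
$$
It is continuous and tends to $+\infty$ as $r\to0$, so it has a smallest minimum point $\rho(\theta)$. Since $u$ is a supremum of affine functions, $\sigma_\theta$ is a convex function of $1/r$. Therefore
\begin{equation}\label{mono}
\sigma_\theta\ \text{ strictly decreases for } r\le\rho(\theta)\ \text{ and is nondecreasing for } r\ge\rho(\theta).
\end{equation}
Put
$$
D=\{r\theta:\ |\theta|=1,\ 0\le r<\rho(\theta)\}.
$$
The graph of $u$ over $D$ is the part of the surface that faces the origin.

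We claim that $\overline D\subset K$. Indeed, $v(r\theta)/r$ is nondecreasing in $r$, because $v$ is convex and $v(0)=0$. So for $0<r<\rho=\rho(\theta)$,
$$
\frac{v(r\theta)}{r}\le\frac{v(\rho\theta)}{\rho}\le\sigma_\theta(\rho)<\sigma_\theta(r).
$$
Thus $v<u$ in $D$, and the claim follows. In particular, $u$ is $C^1$ near $\overline D$. For $r\theta\in\UU$, convexity in $1/r$ shows that $\sigma_\theta'(r)<0$ exactly when $r<\rho(\theta)$. Hence $D=\{x\in\UU:\langle\nabla u(x),x\rangle<u(x)\}$ is open, and $\rho$ is measurable.

For $x=r\theta\ne0$ set
$$
\hat x=\rho(\theta)\theta\in K,\qquad h(x)=f(\nabla u(\hat x)).
$$
The function $h$ is bounded, measurable and constant along rays. For $t>0$ let $u_t(x)=t\,u(x/t)$, $x\in t\Om$. Then
\begin{equation}\label{ut}
\epi u_t=t\epi u,\qquad u_t(r\theta)=r\,\sigma_\theta(r/t),\qquad \nabla u_t(x)=\nabla u(x/t).
\end{equation}
With $a=\int_D f(\nabla u)\,dx$ and $b=\int_D h\,dx$, scaling gives
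\begin{equation}\label{scale}
\int_{tD}f(\nabla u_t)\,dx=t^da,\qquad \int_{tD}h\,dx=t^db.
\end{equation}
We now define a variation $u^{(s)}$ of $u$ for $s$ on either side of $1$.

\subsubsection{The case $0<s<1$}

Let
$$
u^{(s)}(x)=\min\{u_t(x):\ s\le t\le1,\ x\in t\Om\},\qquad x\in\Om.
$$
By \eqref{mono} and \eqref{ut}, the minimum is attained at
\begin{equation}\label{t}
t=\begin{cases}
s, & x\in sD,\\
|x|/|\hat x|, & x\in D\setminus sD,\\
1, & x\in\Om\setminus D.
\end{cases}
\end{equation}
The epigraph of $u^{(s)}$ is $\bigcup_{s\le t\le1}tC$, where $C=\epi u$. This set is convex, since $\alpha C+\beta C=(\alpha+\beta)C$ for $\alpha,\beta>0$. Also, $v(x)\le t\,v(x/t)\le u_t(x)$ for $t\le1$. Hence $u^{(s)}$ is admissible, and
\begin{equation}\label{between}
v\le u^{(s)}\le u,\qquad u^{(s)}(0)=s\,u(0).
\end{equation}

Take $x\in\UU$ and the value $t$ given by \eqref{t}. In all three cases $x/t\in\UU$, so $u_t$ is differentiable at $x$. Since $u^{(s)}\le u_t$ with equality at $x$, every subgradient of $u^{(s)}$ at $x$ equals $\nabla u_t(x)=\nabla u(x/t)$. By (C1),
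\begin{equation}\label{C1}
u^{(s)}\in C^1(\UU).
\end{equation}
We also see that $f(\nabla u^{(s)})$ equals $f(\nabla u_s)$ in $sD$ and equals $h$ in $D\setminus sD$. Outside $D$ we have $u^{(s)}=u$. So \eqref{scale} yields
\begin{equation}\label{less}
F(u^{(s)})-F(u)=s^da+(1-s^d)b-a=(1-s^d)(b-a).
\end{equation}
As $u$ is a solution, $b\ge a$.

\subsubsection{The case $s>1$}

Let $s$ be so close to $1$ that $sK\subset\UU$, and define the convex function
$$
u^{(s)}=\max\{u,u_s\}\quad\text{on }\ \Om\subset s\Om.
$$
By \eqref{mono} and \eqref{ut}, it equals $u_s$ in $D$ and equals $u$ outside $sD$. In particular, it is admissible.

The remaining layer $\Sigma=sD\setminus D$ has measure $(s^d-1)|D|$. For $x\in\Sigma$, both $x$ and $x/s$ lie within distance $(s-1)\diam\Om$ of the point $\hat x\in K$. The function $f(\nabla u)$ is uniformly continuous in a neighborhood of $K$. Consequently, as $s\to1^+$,
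$$
f(\nabla u)=h+o(1)\quad\text{and}\quad f(\nabla u_s)=h+o(1)\qquad\text{uniformly in }\Sigma.
$$
The same holds for $f(\nabla u^{(s)})$, because almost everywhere $\nabla u^{(s)}$ is one of the vectors $\nabla u$, $\nabla u_s$. By \eqref{scale} we have $\int_\Sigma h\,dx=(s^d-1)b$, and therefore
\begin{align*}
F(u^{(s)})-F(u)
&=\int_{sD}f(\nabla u_s)\,dx-\int_Df(\nabla u)\,dx\\
&\qquad+\int_\Sigma\big[f(\nabla u^{(s)})-f(\nabla u_s)-f(\nabla u)\big]\,dx\\
&=(s^d-1)\big(a-b+o(1)\big).
\end{align*}
As $u$ is a solution, $a\ge b$.

Thus $a=b$, and \eqref{less} shows that $\tilde u=u^{(1/2)}$ is a solution. Its other required properties are \eqref{between} and \eqref{C1}. This proves Lemma \ref{lnose}. \qed

\subsection{Repeated stretching}

Let $u$ be a solution and let $v$ be a lowering of $u$, with $\UU$ and $K$ as in \eqref{low}. Choose a sequence $x^1,x^2,\ldots$ that is dense in $\inter\Om$ and takes each of its values infinitely often.

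Put $w_0=u$, and let $w_k$ be the function obtained by applying Lemma \ref{lnose} to $w_{k-1}$, $v$ and $x^k$. This can be continued indefinitely: each $w_k$ is a solution, is $C^1$ in $\UU$, and lies between $v$ and $u$, so \eqref{low} holds with $w_k$ in place of $u$.

The functions $w_k$ decrease to a convex limit. The $k$th step halves the gap between the current function and $v$ at $x^k$, and each of these points is visited infinitely often. So the limit equals $v$ on a dense subset of $\inter\Om$, and by continuity on all of $\inter\Om$.

By (C1) and (C2), $\nabla w_k\to\nabla v$ almost everywhere in $K$. Moreover, $|\nabla w_k|\le M/\dist(K,\partial\Om)$ in $K$, and $w_k=v$ outside $K$. By dominated convergence,
$$
F(v)=\lim_{k\to\infty}F(w_k)=F(u).
$$
Hence $v$ is a solution. \qed

\section{Proofs of technical statements}\label{s3}

\subsection{Proof of Lemma \ref{lroom}}

By (C4), $\epi u$ has an exposed point $P$ outside $\overline{\sing(\epi u)}$. The hyperplane exposing $P$ is not vertical, since $\epi u$ contains the upward ray from $P$. So it is the graph of an affine function $l$, and $P=(x^0,u(x^0))$, where $x^0$ is the only zero of the convex function $\varphi=u-l\ge0$.

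The point $x^0$ is interior to $\Om$, for otherwise a second, vertical, supporting hyperplane would pass through $P$. No point of the graph near $P$ is singular, so by (C1) $u$ is $C^1$ in an open ball $\UU\subset\inter\Om$ centered at $x^0$. We may assume that $x^0=0$. Let $K\subset\UU$ be a closed ball centered at $0$.

Since $\varphi(0)=0$ and $\varphi>0$ on $\partial K$, convexity gives $\delta>0$ such that
$$
\varphi(y)\ge\delta|y|\quad\text{for }y\in\Om\setminus K.
$$
Since $\nabla\varphi(0)=0$, there is a sphere $\{|x|=\tau\}\subset K$, $\tau>0$, on which $\varphi\le\delta\tau/2$.

Let $\psi$ be the supremum of all affine functions $m\le\varphi$ that touch $\varphi$ at some point $y\in(\inter\Om)\setminus K$. Then $\psi$ is convex and lower semicontinuous, and $\psi\le\varphi$. Equality holds in $(\inter\Om)\setminus K$, and hence, by (C3), on $\partial\Om$ as well.

Each such $m$ satisfies $m(0)\le0$ and $m(y)\ge\delta|y|$, so $|\nabla m|\ge\delta$. Maximizing $m$ over the sphere $\{|x|=\tau\}$, we get $m(0)+\delta\tau\le\delta\tau/2$. Therefore $\psi(0)\le-\delta\tau/2$, and so $\psi+l<u$ in a neighborhood of $0$.

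The function $v=\max\{\psi+l,\,0\}$ belongs to $\CM$ and is a lowering of $u$. Since $P$ is exposed, $u$ does not vanish identically in the neighborhood just found. At a point of it where $u>0$ we have $v<u$. \qed

\subsection{Proof of Lemma \ref{laff}}

We may assume that $0\in\inter\Om$ and $v(0)<c<u(0)$ for some number $c$. Since $\Om$ is bounded, all vectors $p$ close enough to a subgradient of $u$ at $0$ satisfy
$$
c+\langle p,x\rangle\le u(x)\quad\text{for all }x\in\Om.
$$
Fix a $d$-dimensional simplex $T$ consisting of such vectors, with vertices $p_0,\ldots,p_d$. We show that $f$ is affine in $\inter T$.

Let $p\in\inter T$ and $\ve>0$, and put $g(x)=\max_i\langle p_i,x\rangle$. Consider a pyramid and its truncation,
$$
w(x)=\max\{v(x),\ c-\ve+g(x)\},\qquad \tilde w(x)=\max\{w(x),\ c+\langle p,x\rangle\}.
$$
Both functions belong to $\CM$ and lie between $v$ and $u$, so $F(w)=F(\tilde w)$. They coincide outside the open set
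$$
\Delta=\{x:\ g(x)-\langle p,x\rangle<\ve\}.
$$
This set contains $0$ and shrinks to $0$ as $\ve\to0$, because $g(x)-\langle p,x\rangle\ge|x|\dist(p,\partial T)$. Fix $\ve$ so small that $\overline\Delta\subset\inter\Om$ and $v<c-\ve+g$ in $\Delta$. Then
$$
w(x)=c-\ve+g(x)\quad\text{and}\quad\tilde w(x)=c+\langle p,x\rangle\qquad\text{for }x\in\Delta.
$$

Let $\mu_i$ be the fraction of the volume of $\Delta$ in which $\nabla g=p_i$, so that $\sum_i\mu_i=1$. The function $\tilde w-w$ is Lipschitz and has compact support in $\inter\Om$, so its gradient has integral zero. This fact and the equality $F(w)=F(\tilde w)$ give, respectively,
$$
p=\sum_{i=0}^d\mu_i\,p_i\qquad\text{and}\qquad f(p)=\sum_{i=0}^d\mu_i\,f(p_i).
$$
By the first identity, the $\mu_i$ are the barycentric coordinates of $p$ in $T$, which are affine functions of $p$. By the second, $f$ is affine in $\inter T$. \qed

\begin{thebibliography}{99}

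\bibitem{BrFK} F. Brock, V. Ferone and B. Kawohl. {\it A symmetry problem in the calculus of variations}. Calc. Var. Partial Differ. Equ. {\bf 4}, 593--599 (1996).

\bibitem{B} G. Buttazzo. {\it The problem of minimal resistance, old and new}. arXiv:2511.01041 (2025).

\bibitem{BFK} G. Buttazzo, V. Ferone and B. Kawohl. {\it Minimum problems over sets of concave functions and related questions}. Math. Nachr. {\bf 173}, 71--89 (1995).

\bibitem{BK} G. Buttazzo and B. Kawohl. {\it On Newton's problem of minimal resistance}. Math. Intell. {\bf 15}, 7--12 (1993).

\bibitem{LO} T. Lachand-Robert and \'E. Oudet. {\it Minimizing within convex bodies using a convex hull method}. SIAM J. Optim. {\bf 16}, 368--379 (2005).

\bibitem{LP} T. Lachand-Robert and M. A. Peletier. {\it Extremal points of a functional on the set of convex functions}. Proc. Amer. Math. Soc. {\bf 127}, 1723--1727 (1999).

\bibitem{N} I. Newton. {\it Philosophiae naturalis principia mathematica}. London, 1687.

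\bibitem{nose} A. Plakhov. {\it Method of nose stretching in Newton's problem of minimal resistance}. Nonlinearity {\bf 34}, 4716--4743 (2021). Numbering as in arXiv:2003.06682.

\bibitem{P} A. Plakhov. {\it A solution to Newton's least resistance problem is uniquely defined by its singular set}. Calc. Var. Partial Differ. Equ. {\bf 61}, no.~5 (2022). Numbering as in arXiv:2109.14207.

\bibitem{R} R. T. Rockafellar. {\it Convex Analysis}. Princeton University Press, 1970.

\bibitem{W} G. Wachsmuth. {\it The numerical solution of Newton's problem of least resistance}. Math. Program. A {\bf 147}, 331--350 (2014).

\end{thebibliography}

\end{document}
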